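# The depth limit of multichannel sparse seismic deconvolution under the earth Q model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Seismic inversion; Sparse reflectivity; Earth Q model; Minimax lower bound; Blaschke product

## Abstract

We determine how deep a sparse, horizontally layered reflectivity can be recovered from $N$ traces. We assume a known constant quality factor $Q$, a Ricker source, and continuous-time traces in white Gaussian noise of level $\sigma$. The reflectors lie on a grid, are at least $\Delta\ge2$ samples apart, and have amplitudes in $[-1,1]$. Up to powers of the depth $k$, the minimax squared error at depth $k$ is $(\sigma^2/N)^{\Theta(k/T)}$. Here $T$ is an explicit multiple of $\Delta\log(N/\sigma^2)$, and $\Theta$ is an explicit function that decreases from $\Theta(0)=1$ to $\Theta(1)=0$. As $N\to\infty$, the reflectivity above depth $(1-\varepsilon)T$ is recovered consistently, while below $(1+\varepsilon)T$ a unit reflector can be undetectable. The upper bound is attained by a nonconvex estimator. We also show that, even with known and optimally placed depths, the number of recoverable reflectors grows only as $\log^2N$, and we find the constant.

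## 1. Introduction

A seismic trace records the echoes of a short pulse from interfaces in the ground. The earth absorbs high frequencies more strongly than low ones, so deep echoes are weak and broad. The constant-$Q$ model describes this effect [1], and inverse $Q$ filtering attempts to undo it [2]. When the layers are horizontal, neighboring traces carry the same signal and can be averaged. Our goal is to find how much depth this averaging buys.

Sparse deconvolution by $\ell_1$ minimization has a long history in seismology [3]. For a time-invariant pulse it is stable under a separation condition [4,5]. Pereg and Cohen [6] carried this analysis over to the earth Q model. Pereg, Cohen and Vassiliou [7] then proposed a multichannel method. For horizontal layers and a sufficiently large separation constant, they stated a mean squared error bound proportional to $1/N$. Later guarantees for depth-dependent pulses [8] and for general parametric dictionaries [9] require low coherence or decaying correlations between the active pulses. All these conditions are sufficient ones. The width of a constant-$Q$ pulse grows without bound, so at a fixed separation the deep pulses are highly correlated.

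Sharp lower bounds are known for sparse recovery from a fixed frequency band [10–12]. For attenuating media, Elbau, Scherzer and Shi [13] bound the singular values of the photoacoustic operator. Burgholzer et al. [14] derive resolution limits from the frequency at which the attenuated signal meets the noise level. Experiments show that sparsity and positivity can improve on such limits [15]. We know of no earlier matching upper and lower bounds for separated reflectors under constant-$Q$ attenuation.

This paper gives such bounds, for bounded on-grid reflectivities and known $Q$. The rate $1/N$ is optimal at each fixed depth, but its constant grows exponentially with depth. At depths proportional to $\log N$ the rate becomes a smaller power of $N$, and at a critical depth recovery stops. We compute the power and the critical depth exactly. The latter is strictly larger than the cutoff-frequency argument predicts.

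The proofs use the fact that the pulse, as a function of its depth, is analytic and bounded in a sector. Blaschke products in this sector give both the hard examples and the stability estimate. Their zeros follow a constrained equilibrium measure, a notion due to Rakhmanov [16]. We build that measure by superposing ordinary equilibrium measures, in the manner of [17]. Harmonic problems in a sector also appear in the control of the heat equation [18]. Our counting result is related to exponential sampling for Laplace inversion [19], to Widom's asymptotics for Hankel matrices [20], and to tapered exponential clustering [21], from which we borrow the form of the optimal spacing.

Section 2 specifies the model. Section 3 presents the estimator and the error bounds. Section 4 gives an undetectable reflector and a comparison with the cutoff rule, and Section 5 concludes. The proofs are in the appendices.

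## 2. Signal model

### 2.1. Reflectivity model

Depth means two-way travel time, measured in grid steps. Fix an integer $\Delta\ge2$. Let $\mathcal X_\Delta$ be the set of real summable sequences $(x[k])_{k\ge1}$ with $|x[k]|\le1$ whose nonzero entries are at least $\Delta$ apart. We observe

$$y_n=Gx+w_n,\quad n=1,\dots,N,\qquad Gx=\sum_k x[k]\,u_k, \tag{1}$$

where $u_k\in L^2(\mathbb R)$ is the pulse reflected from depth $k$. The $w_n$ are independent white Gaussian noises of level $\sigma$, so that $\langle w_n,\varphi\rangle$ has variance $\sigma^2\|\varphi\|^2$. We assume $N>\sigma^2$ and put

$$\Lambda=\log(N/\sigma^2).$$

The minimax error at depth $k$ is

$$R_N(k)=\inf_{\hat x}\ \sup_{x\in\mathcal X_\Delta}E\,|\hat x[k]-x[k]|^2 ,$$

where the infimum is over all estimators.

### 2.2. Earth Q model

The source $u_0$ is the Ricker wavelet, with spectrum $S(\omega)=4\sqrt\pi\,\omega_0^{-3}\omega^2e^{-\omega^2/\omega_0^2}$. For $0<Q<\infty$ let

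$$\delta=\arctan\frac1{2Q},\qquad \gamma=\frac{2\delta}{\pi},\qquad b=\frac1\gamma>1 .$$

As in [7, Eq. (7)], $u_t$ is the real pulse whose spectrum for $\omega>0$ is

$$\hat u_t(\omega)=S(\omega)\exp\Big[-\Big(\mathrm i+\frac1{2Q}\Big)\Big(\frac{\omega}{\omega_0}\Big)^{-\gamma}\omega t\Big].$$

Put $p=\mathrm ie^{-\mathrm i\delta}$ and $r(\omega)=\omega_0^\gamma\omega^{1-\gamma}/\cos\delta$. For a summable sequence $h$,

$$\widehat{Gh}(\omega)=S(\omega)H(r(\omega)),\qquad H(r)=\sum_kh[k]\,e^{-kpr}. \tag{2}$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $Q,\omega_0,\Delta$. In limits as $N\to\infty$, these parameters and $\sigma$ are fixed.

## 3. Seismic recovery

Let $m=\lceil3/(1-\gamma)\rceil$. For a trace $y$ and $v\ge0$ define

$$W_\Omega y(v)=\int_{0<r(\omega)<\Omega}\hat y(\omega)\,e^{\mathrm ivr(\omega)}\,\frac{r(\omega)^mr'(\omega)}{S(\omega)}\,d\omega,\qquad J_\Omega(y)=\int_0^\infty\frac{|W_\Omega y(v)|}{(1+v)^2}\,dv. \tag{3}$$

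The cutoff $\Omega$ is chosen in Appendix A and depends only on $Q,\omega_0,\Delta$. Let $\bar y$ be the average of the traces. We take $\hat x\in\mathcal X_\Delta$ such that

$$J_\Omega(\bar y-G\hat x)\le\inf_{x'\in\mathcal X_\Delta}J_\Omega(\bar y-Gx')+\sigma/\sqrt N. \tag{4}$$

For definiteness, $\hat x$ is the first such element in a fixed list of the finitely supported rational members of $\mathcal X_\Delta$. The separation constraint makes this problem nonconvex.

### 3.1. Recovery-error bounds for horizontal layers

With $\mathrm B$ denoting the beta function, define

$$\kappa=\frac{\pi^2}{\mathrm B(\frac\gamma2,\frac12)}=\pi^{3/2}\,\frac{\Gamma(\frac{1+\gamma}2)}{\Gamma(\frac\gamma2)},\qquad T=\frac{\Delta}{4\kappa}\,\log\frac N{\sigma^2}, \tag{5}$$

$$\Theta(s)=\frac2\pi\int_s^1\arccos\big((s/\tau)^{1/\gamma}\big)\,d\tau\quad(0\le s\le1),\qquad\Theta(s)=0\quad(s>1). \tag{6}$$

**Theorem 1.** *In the model of Section 2, for all $N>\sigma^2$ and all $k\ge1$,*

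$$c\,k^{-C}\Big(\frac{\sigma^2}N\Big)^{\Theta(k/T)}\le R_N(k)\le C\,k^{C}\Big(\frac{\sigma^2}N\Big)^{\Theta(k/T)}. \tag{7}$$

*The estimator (4) attains the upper bound for every $k$.*

**Corollary 2.** *Let $N\to\infty$.*

*(a) For fixed $k$, the lower and upper limits of $NR_N(k)/\sigma^2$ are both*
$$\exp\Big(\frac{2\pi k}{Q\Delta}+O(\log 2k)\Big).$$

*(b) For fixed $s>0$, $\;R_N(\lceil sT\rceil)=N^{-\Theta(s)+o(1)}$.*

*(c) For fixed $\varepsilon\in(0,1)$, the estimator (4) satisfies*
$$\sup_{x\in\mathcal X_\Delta}E\sum_{k\le(1-\varepsilon)T}|\hat x[k]-x[k]|^2\to0.$$

**Proof.** See Appendix A. $\square$

Part (a) shows that no method improves on the order $1/N$. It also shows that, at a fixed separation, the constant in front of $1/N$ cannot be polynomial in the depth. By part (b), the full gain of $N$ is lost at every depth proportional to $\log N$. The number of reflectors that fit above the critical depth is about $T/\Delta=\Lambda/(4\kappa)$, which does not depend on $\Delta$. A larger separation therefore reaches deeper but, to leading order, recovers no more layers.

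*Remark 1.* The upper bound uses only that the noises are centered, uncorrelated across traces, and satisfy $E|\langle w_n,\varphi\rangle|^2\le\sigma^2\|\varphi\|^2$. The energy condition $E\|w_n\|^2\le S_w^2$ of [7] implies this inequality with $\sigma=S_w$. Each of our lower bounds compares two reflectivities $x,x'$, and is unchanged if the noise is projected onto $G(x-x')$. Thus (7) also holds for the worst centered, uncorrelated noise obeying that energy condition.

*Remark 2.* We do not use [7, Theorem 1], whose constraint $\sum_n\|y_n-G\hat x\|\le NS_w$ is too loose for the rate stated there. Its hypotheses allow $w_n=0$ and $0<\|Gx\|\le S_w$. The $\ell_1$ minimizer is then zero for every $N$.

### 3.2. Number of recoverable reflectors

More reflectors can be recovered if their spacing grows with depth. Call a finite set of positive integers *recoverable* if some estimator, given that set, has $E\|\hat x-x\|_2^2\le1/4$ for every $x$ supported on it with entries in $[-1,1]$. Let $K_N$ be the largest size of a recoverable set.

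**Theorem 3.** *For the observations (1), as $N\to\infty$,*

$$K_N=\Big(\frac{1-\gamma}{10\pi^2\gamma}+o(1)\Big)\log^2\frac N{\sigma^2}. \tag{8}$$

**Proof.** See Appendix B. $\square$

For large $Q$ the constant is about $Q/(10\pi)$. Whatever their spacing, and even with their depths known, $K$ reflectors require $\exp\big((\pi\sqrt{10\gamma/(1-\gamma)}-o(1))\sqrt K\big)$ traces.

## 4. Examples

### 4.1. An undetectable reflector

Beyond depth $T$, the lower bound in (7) still contains a power of $k$. The next result removes it.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $N$ and every integer $k\ge(1+\varepsilon)T$, there are nonnegative $x,x'\in\mathcal X_\Delta$, supported in $[1,k+24T/\varepsilon]$, such that*

$$x[k]=1,\qquad x'[l]=0\quad\text{for }|l-k|<\lfloor\Delta/2\rfloor,$$

*and the two laws of $(y_1,\dots,y_N)$ are within total variation distance $(\sigma^2/N)^{\varepsilon/10}$.*

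**Proof.** See Appendix C. $\square$

Asymptotically, no test between these two earths does better than guessing. The obstruction is interference between reflectors. An isolated pulse loses energy only as a power of its depth, so at depths of order $T$ it would be far above the averaged noise.

### 4.2. Comparison with the cutoff rule

The difference of two members of $\mathcal X_\Delta$ can oscillate with period $\Delta$. Such an oscillation is damped by $e^{-\pi t/(Q\Delta)}$ at depth $t$. Equating this to $\sigma/\sqrt N$, in the manner of [14], gives $T_{\rm cut}=Q\Delta\Lambda/(2\pi)$. By (5) and the reflection formula,

$$\frac T{T_{\rm cut}}=\frac1\pi\,\mathrm B\Big(\frac{1-\gamma}2,\frac12\Big)>1.$$

For large $Q$ the ratio is $1+(\log2)/(\pi Q)+O(Q^{-2})$. At seismic values of $Q$, then, no nonlinear method can go appreciably deeper than $T_{\rm cut}$ uniformly over $\mathcal X_\Delta$ as $N\to\infty$. Multiplying $N$ by ten increases $T$ by only about $0.37\,Q\Delta$.

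For strong attenuation the correction is substantial. At $Q=1/2$, where the propagation factor is that of a diffusion wave, the ratio is about $1.67$.

## 5. Conclusions

For bounded, separated, on-grid horizontal reflectors and known constant $Q$, we have found the minimax error at every depth, up to powers of the depth. The recoverable depth is logarithmic in the number of traces, with the constant (5). With known depths and optimal spacing, the number of recoverable reflectors is the square of a logarithm, with the constant (8).

The powers of $k$ in (7) have not been optimized. We do not know whether a convex program attains the exponent $\Theta$. Depth-dependent $Q$ also remains open.

## Appendix A

**Proof of Theorem 1 and Corollary 2.** Put $\rho=2/\Delta\le1$. For $x,t>0$ let

$$g(x,t)=\log\Big|\frac{x^b+t^b}{x^b-t^b}\Big|=\log\coth\frac{|\log(x/t)|}{2\gamma}.$$

In Sections A.1 and A.2, $T>0$ is arbitrary and $M=\kappa\rho T$. For the value of $T$ in (5), $M=\Lambda/2$.

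### A.1. The potential and its discretization

Let $\nu$ be the measure on $(0,\infty)$ with density

$$\nu'(t)=\frac{2b\kappa\rho}{\pi^2}\int_0^{\min(1,T/t)}\frac{ds}{\sqrt{1-s^{2b}}}.$$

The integral over $(0,1)$ equals $\mathrm B(\frac\gamma2,\frac12)/(2b)$. Hence $\nu'=\rho$ on $(0,T]$ and $0<\nu'\le\rho$ everywhere. The total mass is infinite, since $\nu'(t)\ge cT/t$ for $t>T$. Define

$$U(x)=\int g(x,t)\,d\nu(t).$$

**Lemma 5.** *We have $U(x)=M(1-\Theta(x/T))$. The function $U$ is nondecreasing and Lipschitz with constant $\pi/(Q\Delta)$. It satisfies $U(0+)=0$, and $U=M$ on $[T,\infty)$. For fixed $x$, $U(x)\to\pi x/(Q\Delta)$ as $T\to\infty$.*

**Proof.** For $|\zeta|<1$,

$$\int_0^1\log\frac{1+\zeta\eta}{1-\zeta\eta}\,\frac{d\eta}{\eta\sqrt{1-\eta^2}}=\pi\arcsin\zeta,$$

because both sides vanish at $0$ and have derivative $\pi/\sqrt{1-\zeta^2}$. Continue this identity to the upper half-plane, take real parts, and let $\zeta$ descend to the positive axis. The limit passes under the integral by monotone convergence for each logarithm. Substituting $\zeta=(x/\tau)^b$ and $\eta=(\tau/t)^b$ gives

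$$\frac{2b}{\pi^2}\int_\tau^\infty\frac{g(x,t)\,dt}{t\sqrt{1-(\tau/t)^{2b}}}=\chi(\tau/x),\qquad\chi(v)=\frac2\pi\arcsin\min(1,v^{-b}).$$

Integrate against $\kappa\rho\,d\tau$ over $(0,T)$. Tonelli's theorem gives

$$U(x)=\kappa\rho\int_0^T\chi(\tau/x)\,d\tau=\kappa\rho\,x\int_0^{T/x}\chi(v)\,dv.$$

The first expression equals $M(1-\Theta(x/T))$. Since $\chi$ is nonincreasing, the second shows that $0\le U'\le\kappa\rho\int_0^\infty\chi$, and that $U(x)/x$ tends to this bound as $T\to\infty$. Finally,

$$\kappa\int_0^\infty\chi=\frac{2\kappa}\pi\int_0^{\pi/2}(\sin\phi)^{-\gamma}d\phi=\pi\,\frac{\mathrm B(\frac{1-\gamma}2,\frac12)}{\mathrm B(\frac\gamma2,\frac12)}=\pi\tan\frac{\pi\gamma}2=\frac\pi{2Q}.\qquad\square$$

We say that a multiset $Z$ of positive integers *follows* $\nu$ if

$$\big|\#(Z\cap(0,t])-\nu((0,t])\big|\le2\quad\text{for all }t>0.$$

The discrepancy on any bounded interval is then at most $4$. In particular, all multiplicities are at most $4$.

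**Lemma 6.** *If $Z$ follows $\nu$, $x\ge1$ and $2x\in\mathbb Z$, then*

$$\Big|\sum_{t\in Z,\ t\ne x}g(x,t)-U(x)\Big|\le10\log(5x).$$

**Proof.** Let $L=\log(4x+1)$. Since $b>1$, we have $g(x,t)\le\log\frac{x+t}{|x-t|}$. Thus $g(x,t)\le L$ whenever $|t-x|\ge\frac12$.

For $\lambda>0$, the set $\{t:g(x,t)>\lambda\}$ is a bounded interval. Integrating its discrepancy over $0<\lambda<L$ gives

$$\Big|\sum_{t\in Z}\min(g(x,t),L)-\int\min(g(x,t),L)\,d\nu(t)\Big|\le4L.$$

The terms with $t=x$ contribute at most $4L$. Also,
$$\int(g-L)_+\,d\nu\le\int_{-1/2}^{1/2}\log\frac1{2|v|}\,dv=1.$$
The total error is at most $8L+1\le10\log(5x)$. $\square$

Let $\Sigma=\{|\arg z|<\delta\}$, which $z\mapsto z^b$ maps onto the right half-plane. For $Z$ following $\nu$, form the Blaschke product

$$\Pi(z)=\prod_{t\in Z}\frac{t^b-z^b}{t^b+z^b}. \tag{9}$$

Since $\sum_{t\in Z}t^{-b}<\infty$, it converges locally uniformly on $\overline\Sigma$. It satisfies $|\Pi|\le1$ on $\overline\Sigma$ and $|\Pi|=1$ on $\partial\Sigma$. At a point $x>0$, the factor belonging to $t$ has modulus $e^{-g(x,t)}$. On an arc $|z|=R$, each factor has its smallest modulus at $z=R$. We also have

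$$|e^{-zpr}|\le1\qquad(z\in\overline\Sigma,\ r\ge0), \tag{10}$$

because $\operatorname{Re}(zp)=|z|\sin(\delta-\arg z)$.

### A.2. A nearly invisible sequence

Define $\tau_j$ by $\nu((0,\tau_j])=j-1$, and set $t_j=\lfloor\tau_j\rfloor+1$ for $j\ge1$. Since $\tau_{j+1}-\tau_j\ge\Delta/2$,

$$t_1=1,\qquad t_{j+1}-t_j\ge\lfloor\Delta/2\rfloor,\qquad t_{j+2}-t_j\ge\Delta. \tag{11}$$

For each integer $k$, the interval $(0,k]$ contains exactly $\lceil\nu((0,k])\rceil$ nodes. Hence $Z=\{t_j\}$ follows $\nu$.

If $t_j$ is the largest node not exceeding an integer $k$, then $\tau_{j+1}\ge k$. Since $\nu((\tau_j,\tau_{j+1}])=1$, this forces $t_j\ge\min(k,T)-\Delta/2$. By Lemma 5,

$$U(t_j)\ge U(k)-C. \tag{12}$$

**Lemma 7.** *For every $\lambda\ge0$ there is a real sequence $a$, supported on the nodes and alternating in sign along them, such that $\|Ga\|\le\|u_0\|$ and*

$$c\,t^{-23}e^{U(t)-\lambda t}\le|a[t]|\le C\,t^{-3}e^{U(t)-\lambda t}\qquad(t\in Z). \tag{13}$$

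*The constants do not depend on $T$ or $\lambda$.*

**Proof.** For $t\in Z$ put $a[t]=e^{-\lambda t}(1+t)^{-14}/\Pi'(t)$. The zeros of $\Pi$ are simple, so the signs alternate. Moreover,

$$\frac1{|\Pi'(t)|}=2\gamma t\,\exp\sum_{t'\in Z,\ t'\neq t}g(t,t'),$$

and Lemma 6 gives (13).

Integrate $e^{-z(\lambda+pr)}(1+z)^{-14}/\Pi(z)$ around $\Sigma\cap\{|z|<R\}$, where $R-\frac12$ is a positive integer. On the arc, $|\Pi(z)|\ge|\Pi(R)|\ge(5R)^{-10}e^{-M}$. By (10), the arc's contribution tends to zero as $R\to\infty$. On the two rays, $|\Pi|=1$ and $|1+z|^2\ge1+|z|^2$. The residue theorem gives

$$\Big|\sum_{t\in Z}a[t]e^{-tpr}\Big|\le\frac1\pi\int_0^\infty\frac{dv}{(1+v^2)^7}\le1.$$

By (2), $\|Ga\|\le\|u_0\|$. $\square$

### A.3. The lower bound

Let $T$ be as in (5). The laws of the data under $x$ and $x'$ have Kullback–Leibler divergence $e^\Lambda\|G(x-x')\|^2/2$. By Pinsker's inequality, their total variation distance satisfies

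$$\mathrm{TV}\le\tfrac12e^{\Lambda/2}\|G(x-x')\|. \tag{14}$$

We use Le Cam's two-point bound [22]. If a scalar or vector parameter takes the values $\theta,\theta'$ under two laws, then every estimator has, under one of them,

$$\text{mean squared error}\ \ge\ \tfrac14\|\theta-\theta'\|_2^2\,(1-\mathrm{TV}). \tag{15}$$

Given $k$, let $t_j$ be the largest node not exceeding it. Take $a$ from Lemma 7 with $\lambda=0$. Let $h$ be $c_0e^{-M}a$ shifted deeper by $k-t_j$. The shift multiplies $H(r)$ by $e^{-(k-t_j)pr}$, so it does not increase the norm of the trace. For a small constant $c_0$ we therefore have $|h|\le1$ and $\|Gh\|\le e^{-M}$.

By (11) and the alternation of signs, the positive and negative parts $x=h_+$ and $x'=h_-$ belong to $\mathcal X_\Delta$. By (14), $\mathrm{TV}\le\frac12$. Now (12), (13) and (15) give

$$R_N(k)\ge\tfrac18h[k]^2\ge c\,k^{-46}e^{2U(k)-2M}.$$

By Lemma 5, $e^{2U(k)-2M}=(\sigma^2/N)^{\Theta(k/T)}$. This proves the lower bound in (7).

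### A.4. The upper bound

For a real summable $h$, (2) and (3) give

$$W_\Omega Gh(v)=\int_0^\Omega r^me^{\mathrm ivr}H(r)\,dr.$$

This integral converges absolutely also for $\Omega=\infty$, so $J_\infty(Gh)<\infty$. If $z=ve^{\mathrm i\delta}$, then $pz=\mathrm iv$. Hence

$$W_\infty Gh(v)=\frac{m!}{p^{m+1}}\sum_l\frac{h[l]}{(l-z)^{m+1}}. \tag{16}$$

Fix $q=\max(m+2,16)$.

**Lemma 8.** *Let $f$ be analytic in $\Sigma$ and continuous on $\overline\Sigma$, with $|f(z)|\le|1+z|^{-q}$. Then*
$$\Big|\sum_lh[l]f(l)\Big|\le C\,J_\infty(Gh).$$

**Proof.** Put
$$F(z)=\frac{(-1)^m}{(m-1)!}\int_0^\infty s^{m-1}f(z+s)\,ds.$$
Then $F^{(m)}=f$. Since $|1+z+s|^2\ge|1+z|^2+s^2$, we have $|F(z)|\le C(1+|z|)^{-2}$. Cauchy's formula gives

$$f(l)=\frac{m!}{2\pi\mathrm i}\int_{\partial\Sigma}\frac{F(z)\,dz}{(z-l)^{m+1}}.$$

Multiply by $h[l]$ and sum under the integral, which is allowed because $|z-l|\ge l\sin\delta$ on $\partial\Sigma$. On the upper ray apply (16). On the lower ray the sum takes the conjugate values, since $h$ is real. $\square$

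**Lemma 9.** *If $Z_0\subset[1,T]$ is the union of two $\Delta$-separated sets of integers, then $Z_0$ is contained in a multiset that follows $\nu$.*

**Proof.** For integers $k\ge0$ put $d(k)=\nu((0,k])-\#(Z_0\cap(0,k])$. An interval of length $\ell$ contains at most $\rho\ell+2$ points of $Z_0$, and $\nu'=\rho$ on $(0,T]$. Hence $d(l)\le d(k)+2$ for $l\le k$.

The sequence $D(k)=\lfloor\max_{0\le l\le k}d(l)\rfloor$ is nondecreasing, starts at zero, and satisfies $d(k)-1\le D(k)\le d(k)+2$. Add $D(k)-D(k-1)$ copies of each $k\ge1$ to $Z_0$. The new counting function minus $\nu((0,t])$ lies in $[-1,2]$ at integers $t$. Since $\nu'\le1$, it lies in $[-2,2]$ for all $t$. $\square$

**Proposition 10.** *There is a finite $\Omega$, independent of $T$, such that every difference $h$ of two members of $\mathcal X_\Delta$ satisfies*

$$|h[k]|\le C\,k^{q+10}e^{U(k)}\big(J_\Omega(Gh)+e^{-M}\big)\qquad(k\ge1). \tag{17}$$

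**Proof.** We first prove (17) with $\Omega=\infty$. For $k>T$ it is immediate, since $|h|\le2$ and $U(k)=M$.

Let $k\le T$. By Lemma 9, extend $\operatorname{supp}h\cap[1,T]$ to a multiset $Z$ that follows $\nu$. Let $\Pi_k$ be the product (9) with all factors $t=k$ omitted, and put $f(z)=\Pi_k(z)(1+z)^{-q}$. Then

$$\sum_lh[l]f(l)=h[k]f(k)+\sum_{l>T}h[l]f(l). \tag{18}$$

Lemma 6 gives $|f(k)|\ge c\,k^{-q-10}e^{-U(k)}$.

Now consider $l>T$. If $l\in Z$, then $f(l)=0$. Otherwise $|\Pi(l)|\le(5l)^{10}e^{-M}$ by Lemma 6. At most four factors were omitted, and each has modulus at least $1/(5l)$ at $l$. Thus $|f(l)|\le Cl^{-2}e^{-M}$, and the last sum in (18) has modulus at most $Ce^{-M}$. Lemma 8 now gives (17) for $\Omega=\infty$.

To pass to a finite cutoff, note that

$$J_\infty(Gh)\le J_\Omega(Gh)+\sum_k|h[k]|\int_\Omega^\infty r^me^{-kr\sin\delta}\,dr.$$

Insert the bound just proved, together with $U(k)\le\pi k/(Q\Delta)$. The sum is at most $\eta(\Omega)\,(J_\infty(Gh)+e^{-M})$, where

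$$\eta(\Omega)=C\sum_{k\ge1}k^{q+10}e^{\pi k/(Q\Delta)}\int_\Omega^\infty r^me^{-kr\sin\delta}\,dr.$$

This quantity does not depend on $T$, and it tends to zero as $\Omega\to\infty$. Choose $\Omega$ with $\eta(\Omega)\le\frac12$. Then
$$J_\infty(Gh)+e^{-M}\le2\big(J_\Omega(Gh)+e^{-M}\big).\qquad\square$$

It remains to bound the noise. Near $\omega=0$, the multiplier $r^mr'/S$ in (3) is $O(\omega^{(1-\gamma)(m+1)-3})$. It is therefore bounded on the finite range of integration. For the averaged noise $\bar w$ this gives $E|W_\Omega\bar w(v)|^2\le C\sigma^2/N$, uniformly in $v$. By Jensen's inequality, $E\,J_\Omega(\bar w)^2\le Ce^{-2M}$.

By (4) and the triangle inequality, $J_\Omega(G(\hat x-x))\le2J_\Omega(\bar w)+e^{-M}$. Proposition 10 then yields

$$E|\hat x[k]-x[k]|^2\le C\,k^{2q+20}e^{2U(k)-2M}.$$

This completes the proof of Theorem 1.

Corollary 2(a) follows from the last statement of Lemma 5. Parts (b) and (c) follow because $T=O(\log N)$, and $\Theta$ is continuous, nonincreasing, and positive on $[0,1)$. $\square$

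## Appendix B

**Proof of Theorem 3.** Put $\mu=5/(1-\gamma)$. Consider a support $t_1<\dots<t_K$, with $\ell_j=\log t_j$ and Gram matrix $A=(\langle u_{t_j},u_{t_k}\rangle)$. For $0<\beta\le\gamma$ define

$$\phi_\beta(v)=\log\coth\frac{|v|}{2\beta},\qquad V_j(\beta)=\sum_{k\ne j}\phi_\beta(\ell_j-\ell_k).$$

On $(0,\infty)$ the function $\phi_\beta$ is convex and decreasing, with integral $\pi^2\beta/4$. In this appendix, constants may also depend on $\beta$ and $\varepsilon$.

*Comparison with a Cauchy matrix.* By (2) and a change of variable,

$$\|Gh\|^2=C_1\int_0^\infty|H(r)|^2r^{\mu-1}\exp\big(-c_1r^{2/(1-\gamma)}\big)\,dr. \tag{19}$$

Let $I(h)=\int_0^\infty|H(r)|^2r^{\mu-1}dr$ and $P(\xi)=\sum_jh[t_j]\,t_j^{-\mu/2-\mathrm i\xi}$. The Mellin transform of $H$ at $\mu/2+\mathrm i\xi$ is $\Gamma(\mu/2+\mathrm i\xi)\,p^{-\mu/2-\mathrm i\xi}P(\xi)$. For real $h$, $|P|$ is even. Plancherel's theorem therefore gives

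$$I(h)=\frac1{2\pi}\int_{\mathbb R}|\Gamma(\mu/2+\mathrm i\xi)|^2\cosh\big(\pi(1-\gamma)\xi\big)\,|P(\xi)|^2\,d\xi.$$

By Stirling's formula, the weight is comparable to $(1+|\xi|)^{\mu-1}e^{-\pi\gamma|\xi|}$. For any $\beta<\gamma$ it lies between $c\operatorname{sech}(\pi\gamma\xi)$ and $C\operatorname{sech}(\pi\beta\xi)$. The Fourier transform of $\operatorname{sech}(\pi\beta\xi)$ is $\beta^{-1}\operatorname{sech}(v/(2\beta))$. Hence

$$c\,h^{\mathsf T}A_\gamma h\le I(h)\le C\,h^{\mathsf T}A_\beta h,\qquad(A_\beta)_{jk}=(t_jt_k)^{-\mu/2}\,\frac{2(t_jt_k)^{1/(2\beta)}}{t_j^{1/\beta}+t_k^{1/\beta}}. \tag{20}$$

For every $0<\beta\le\gamma$, Cauchy's determinant formula gives

$$(A_\beta^{-1})_{jj}=\exp\big(\mu\ell_j+2V_j(\beta)\big). \tag{21}$$

*Upper bound on $K_N$.* Suppose the support is recoverable. Apply (14) and (15) to a unit eigenvector for the least eigenvalue of $A$ and to its negative. This gives $\lambda_{\min}(A)\ge e^{-\Lambda}/2$. Fix $\beta<\gamma$. By (19)–(21),

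$$\mu\ell_j+2V_j(\beta)\le\Lambda+C\quad\text{for all }j. \tag{22}$$

Suppose a window $[v,v+L)$ contains $n\ge2$ of the $\ell_j$. For each $d<n$, the $n-d$ differences $\ell_{j+d}-\ell_j$ within the window sum to at most $dL$. By convexity, the average of $V_j(\beta)$ over the window is at least

$$\frac2n\sum_{d=1}^{n-1}(n-d)\,\phi_\beta\Big(\frac{dL}{n-d}\Big)\ \ge\ 2n\int_{1/n}^1(1-s)\,\phi_\beta\Big(\frac{sL}{1-s}\Big)\,ds.$$

As $n\to\infty$, the integral tends to $L^{-1}\int_0^\infty\phi_\beta(w)(1+w/L)^{-3}dw$. Given $\varepsilon\in(0,1)$, we can therefore fix $L$, and then $n_0$, so that the average is at least $(1-\varepsilon)n\pi^2\beta/(2L)$ whenever $n\ge n_0$. By (22),

$$n\le n_0+\frac{L\,(\Lambda+C-\mu v)_+}{(1-\varepsilon)\pi^2\beta}.$$

Windows with $\mu v>\Lambda+C$ are empty. Summing over $v=0,L,2L,\dots$ gives

$$K\le\frac{\Lambda^2}{2\mu(1-\varepsilon)\pi^2\beta}+O(\Lambda).$$

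Let $N\to\infty$, then $\varepsilon\to0$ and $\beta\to\gamma$. This gives the upper bound in (8).

*Lower bound on $K_N$.* Fix a small $\varepsilon>0$ and put $\Lambda'=(1-\varepsilon)\Lambda$. Define a density by

$$\varrho(v)=\frac{\Lambda'-\mu v}{\pi^2\gamma}\quad\text{for }\varepsilon\Lambda\le v\le\Lambda'/\mu,$$

and $\varrho=0$ elsewhere. Let

$$K=\Big\lfloor\int\varrho\Big\rfloor=\frac{(1-\varepsilon-\mu\varepsilon)^2\Lambda^2}{2\mu\pi^2\gamma}+O(1).$$

For $1\le j\le K$, choose $v_j$ in the support of $\varrho$ with $\int_{-\infty}^{v_j}\varrho=j$, and put $t_j=\lceil e^{v_j}\rceil$. The $v_j$ are at least $\pi^2\gamma/\Lambda$ apart, and $0\le\ell_j-v_j\le e^{-\varepsilon\Lambda}$. For large $N$, the $\ell_j$ are thus at least $c/\Lambda$ apart, and their counting function is within $2$ of $\int_{-\infty}^v\varrho$.

The level-set argument of Lemma 6, truncated at height $\phi_\gamma(c/\Lambda)=O(\log\Lambda)$, gives

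$$V_j(\gamma)\le\int\phi_\gamma(v-\ell_j)\,\varrho(v)\,dv+O(\log\Lambda).$$

For all $v$ we have $\pi^2\gamma\,\varrho(v)\le\Lambda'-\mu\ell_j+\mu|v-\ell_j|+2\mu$. Since $\int_{\mathbb R}\phi_\gamma=\pi^2\gamma/2$ and $\phi_\gamma$ has a finite first moment,

$$\mu\ell_j+2V_j(\gamma)\le\Lambda'+O(\log\Lambda).$$

By (21), $\operatorname{tr}A_\gamma^{-1}\le\Lambda^Ce^{\Lambda'}$. So (20) gives $I(h)\ge c\Lambda^{-C}e^{-\Lambda'}\|h\|_2^2$.

The part of $I(h)$ with $r>1$ is at most $CKe^{-t_1\sin\delta}\|h\|_2^2$. Since $t_1\ge e^{\varepsilon\Lambda}$, this is at most $I(h)/2$ for large $N$. Then (19) gives $\|Gh\|^2\ge cI(h)$. The least squares estimator on this support therefore has error

$$e^{-\Lambda}\operatorname{tr}A^{-1}\le\Lambda^Ce^{-\varepsilon\Lambda}\to0.$$

The support is recoverable for large $N$. Letting $\varepsilon\to0$ completes the proof. $\square$

## Appendix C

**Proof of Theorem 4.** Let $T$ be as in (5). Apply Section A.2 with $T$ replaced by $T'=(1+\varepsilon/2)T$. Then $M$ is replaced by $M'=(1+\varepsilon/2)\Lambda/2$. In Lemma 7 take $\lambda=\varepsilon\Lambda/(8T')$, which is positive and independent of $N$. Note that

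$$M'-\lambda T'=\Lambda/2+\varepsilon\Lambda/8.$$

Apply (12) and (13) at the largest node not exceeding $\lceil T'\rceil$. For large $N$ this gives

$$\|a\|_\infty\ge c\,T^{-23}e^{\Lambda/2+\varepsilon\Lambda/8}\ge1. \tag{23}$$

For $t>(1+\varepsilon)T$, (13) gives $|a[t]|\le Ce^{\Lambda/2+\varepsilon\Lambda/8-\lambda\varepsilon T/2}$. For large $N$ this is smaller than the bound in (23). Thus $|a|$ attains its maximum at a node $t_*\le(1+\varepsilon)T$.

Delete the entries of $a$ deeper than $2\Lambda/\lambda=16T'/\varepsilon$, a depth that lies between $t_*$ and $24T/\varepsilon$. By (13) and $M'\le\Lambda$, the deleted entries have total absolute value at most $Ce^{-\Lambda}$. Since $\|u_t\|\le\|u_0\|$, the trace of the remaining sequence has norm at most $C$.

Divide this sequence by $a[t_*]$, shift it deeper by $k-t_*$, and call the result $h$. Then $h[k]=1$ and $|h|\le1$, and by (23),

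$$\|Gh\|\le C\,T^{23}e^{-\Lambda/2-\varepsilon\Lambda/8}.$$

By (11), $x=h_+$ and $x'=h_-$ belong to $\mathcal X_\Delta$ and have the stated supports. By (14),
$$\mathrm{TV}\le CT^{23}e^{-\varepsilon\Lambda/8}\le e^{-\varepsilon\Lambda/10}$$
for large $N$, uniformly in $k$. $\square$

## References

[1] E. Kjartansson, Constant Q-wave propagation and attenuation, *J. Geophys. Res.* 84 (1979) 4737–4748.

[2] Y. Wang, A stable and efficient approach of inverse Q filtering, *Geophysics* 67 (2002) 657–663.

[3] H.L. Taylor, S.C. Banks, J.F. McCoy, Deconvolution with the $\ell_1$ norm, *Geophysics* 44 (1979) 39–52.

[4] E.J. Candès, C. Fernandez-Granda, Towards a mathematical theory of super-resolution, *Commun. Pure Appl. Math.* 67 (2014) 906–956.

[5] T. Bendory, S. Dekel, A. Feuer, Robust recovery of stream of pulses using convex optimization, *J. Math. Anal. Appl.* 442 (2016) 511–536.

[6] D. Pereg, I. Cohen, Seismic signal recovery based on earth Q model, *Signal Process.* 137 (2017) 373–386.

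[7] D. Pereg, I. Cohen, A.A. Vassiliou, Three-dimensional sparse seismic deconvolution based on earth Q model, *Signal Process.* 154 (2019) 97–107.

[8] D. Pereg, I. Cohen, A.A. Vassiliou, Convolutional sparse coding fast approximation with application to seismic reflectivity estimation, arXiv:2106.15296.

[9] B. Bernstein, S. Liu, C. Papadaniil, C. Fernandez-Granda, Sparse recovery beyond compressed sensing: separable nonlinear inverse problems, arXiv:1905.04627.

[10] D.L. Donoho, Superresolution via sparsity constraints, *SIAM J. Math. Anal.* 23 (1992) 1309–1331.

[11] A. Moitra, Super-resolution, extremal functions and the condition number of Vandermonde matrices, in: *Proc. STOC*, 2015, pp. 821–830.

[12] D. Batenkov, G. Goldman, Y. Yomdin, Super-resolution of near-colliding point sources, *Inf. Inference* 10 (2021) 515–572.

[13] P. Elbau, O. Scherzer, C. Shi, Singular values of the attenuated photoacoustic imaging operator, arXiv:1611.05807.

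[14] P. Burgholzer, G. Mayr, G. Thummerer, M. Haltmeier, Linking information theory and thermodynamics to spatial resolution in photothermal and photoacoustic imaging, arXiv:2008.04696.

[15] P. Burgholzer, J. Bauer-Marschallinger, M. Hettich, M. Haltmeier, Breaking the resolution limit in photoacoustic imaging using positivity and sparsity, arXiv:2310.13952.

[16] E.A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, *Sb. Math.* 187 (1996) 1213–1228.

[17] V.S. Buyarov, E.A. Rakhmanov, Families of equilibrium measures in an external field on the real axis, *Sb. Math.* 190 (1999) 791–802.

[18] J. Dardé, S. Ervedoza, On the cost of observability in small times for the one-dimensional heat equation, *Anal. PDE* 12 (2019) 1455–1488.

[19] N. Ostrowsky, D. Sornette, P. Parker, E.R. Pike, Exponential sampling method for light scattering polydispersity analysis, *Optica Acta* 28 (1981) 1059–1070.

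[20] H. Widom, Hankel matrices, *Trans. Amer. Math. Soc.* 121 (1966) 1–35.

[21] L.N. Trefethen, Y. Nakatsukasa, J.A.C. Weideman, Exponential node clustering at singularities for rational approximation, quadrature, and PDEs, *Numer. Math.* 147 (2021) 227–254.

[22] A.B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
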